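# Maximizing non-monotone submodular functions almost exactly: the number of value queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative submodular function on $n$ elements can be maximized within a factor of $\frac12$ using polynomially many value queries. Feige, Mirrokni and Vondrák proved that every better constant requires exponentially many. We study how large this exponential must be.

We show that the query complexity of a $(1-\epsilon)$-approximation is $2^n\cdot\Theta(\epsilon)^{\epsilon n}$, up to factors polynomial in $n$. This determines the saving over exhaustive search, including the leading constant in its exponent, as $\epsilon\to0$. The upper bound is attained by a deterministic algorithm. It improves on exhaustive search when $\epsilon$ is below an absolute constant, and it saves queries only: its running time is $2^{O(n)}$.

The lower bound applies to every ratio above $\frac12$. For $0<\epsilon<\frac12$, a $(1-\epsilon)$-approximation requires $2^{(1-H(\epsilon))n}$ queries up to a factor of $O(n)$, where $H$ is the binary entropy function. This holds even for randomized algorithms and symmetric functions.

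## 1 Introduction

Let $X$ be a set of $n$ elements and let $f:2^X\to\mathbb R_+$ be submodular. Our goal is a set whose value is close to $OPT=\max_S f(S)$.

**Definition 1.1.** *We call $f$ submodular if $f(S\cup\{i\})-f(S)\ge f(T\cup\{i\})-f(T)$ whenever $S\subseteq T\subseteq X$ and $i\notin T$. We call it symmetric if $f(S)=f(X\setminus S)$ for all $S$.*

An algorithm learns about $f$ through *value queries*, each of which returns $f(S)$ for one set $S$. We count the queries and do not restrict the computation between them.

**Background.** Feige, Mirrokni and Vondrák [7] obtained a $\frac25$-approximation in general and a $\frac12$-approximation for symmetric functions. They also gave a lower bound of $e^{\delta^2n/16}$ queries for the ratio $\frac12+\delta$. After intermediate improvements such as [14], Buchbinder, Feldman, Naor and Schwartz [2] reached $\frac12$ with the double greedy algorithm, and Buchbinder and Feldman [1] did so deterministically. The lower bound was developed into the symmetry gap method [15] and transferred to explicitly represented functions [3]. Recent work addresses the number of query rounds needed to approach $\frac12$ [4] and the power of a single round [9].

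For monotone functions under a cardinality constraint, the trade-off between accuracy and queries was studied by Nemhauser and Wolsey [12]. Exponential-time approximation has been investigated for other subset problems, for instance in [6]. For our problem, branch and bound methods with a prescribed accuracy have a long history [8], but we are not aware of tight worst-case bounds for ratios close to 1.

The tools of [7] leave a wide gap in this range. If each element of $X$ is switched with probability $\epsilon/2$, starting from an optimal set, their sampling lemma guarantees an expected value of $(1-\epsilon/2)^2OPT$. Random sampling therefore achieves the ratio $1-\epsilon$ with roughly $2^{(1-H(\epsilon/2))n}$ queries. Their hard function can be tuned so that only sets within distance $\beta n$ of an optimum reveal any information. The other sets then reach $OPT/(1+4\beta^2)$, so at ratio $1-\epsilon$ one has to take $\beta$ of order $\sqrt\epsilon$.

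**Our results.** We improve both bounds until they meet, apart from the constant hidden in the base $\Theta(\epsilon)$.

| | Lower bound | Upper bound |
|---|---|---|
| From the methods of [7] | $2^n\,\epsilon^{\Theta(\sqrt\epsilon\, n)}$ | $2^n\,O(\epsilon)^{\epsilon n/2}$ |
| This paper | $2^n\,(\epsilon/e)^{\epsilon n}$ | $2^n\,O(\epsilon)^{\epsilon n}$ |

Figure 1. *Value queries for a $(1-\epsilon)$-approximation, for small fixed $\epsilon$. Subexponential factors are omitted.*

Let $Q(n,\epsilon)$ be the least number of queries that suffices to find a set of value at least $(1-\epsilon)OPT$. Theorems 3.1 and 4.1 give, for all $n\ge2$ and $0<\epsilon<\frac12$,

$$\log_2\big(Q(n,\epsilon)+1\big)=n-\epsilon n\log_2\frac1\epsilon\pm O(\epsilon n+\log n).$$

This formula holds for deterministic algorithms and for randomized algorithms with success probability $\frac12$. It holds both for general nonnegative submodular functions and for symmetric ones. For example, the ratio $1-k/n$ with $k$ fixed takes $2^n/n^{k\pm O(1)}$ queries.

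**The algorithm.** The values of a set $S$ and its neighbors yield an upper bound on $f(A)$ for every nearby set $A$. This bound contains a term that depends on the marginal values at $S$, and that term may double the loss per misplaced element. The doubling is the source of the exponent $\epsilon n/2$ in Figure 1.

We keep a list of the sets that have not yet been ruled out, and we place our queries halfway between two members of the list. The marginal terms then cancel on average. A counting argument shows that such a query can rule out many members at once (Section 2). A branching procedure reduces the general problem to intervals in which the marginal values are small enough for this method (Section 3).

**Hardness result.** We retain the hidden partition argument of [7] and change the function in which the partition is hidden. In place of the cut function of a complete graph, we use $\min\{|S|,n-|S|\}$ with its peak rounded off (Section 4). The resulting exponent $1-H(\epsilon)$ is valid at every ratio above $\frac12$. We do not know whether it is the exact exponent for each fixed $\epsilon$. Our algorithm matches it up to an additive $O(\epsilon)$.

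## 2 Searching an interval

We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and $S^i$ for the symmetric difference $S\triangle\{i\}$. Let $w_i(S)=f(S+i)-f(S-i)$. Note that $w_i(S^i)=w_i(S)$.

**Definition 2.1.** *For $L\subseteq U$, the interval $[L,U]$ consists of the sets $S$ with $L\subseteq S\subseteq U$. The elements of $U\setminus L$ are free. For a free element $i$, let*

$$a_i=\max\{0,\,f(L+i)-f(L)\},\qquad b_i=\max\{0,\,f(U-i)-f(U)\}.$$

*The width of the interval is the maximum of $\frac12(a_i+b_i)$ over its free elements.*

By submodularity, every $S\in[L,U]$ and every free $i$ satisfy

$$-b_i\le w_i(S)\le a_i. \tag{1}$$

Throughout this section we fix an interval with $\ell$ free elements and width at most $M$, where $M>0$. We also fix an integer $k$ with $1\le k\le\ell/2$. All sets considered belong to this interval. Define

$$c_i(S)=\begin{cases}\frac12\big(a_i+w_i(S)\big)&\text{if } i\notin S,\\[2pt] \frac12\big(b_i-w_i(S)\big)&\text{if } i\in S,\end{cases}\qquad\qquad c(A,S)=\sum_{i\in A\triangle S}c_i(S).$$

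Since $0\le a_i,b_i\le2M$, inequality (1) gives

$$-M\le c_i(S)\le 2M. \tag{2}$$

We say that $S$ *covers* $A$ if $c(A,S)\le\frac12(k+3)M$. After querying $S$ and its $\ell$ neighbors $S^i$, we know which sets are covered by $S$.

**The Interval Search Algorithm: IS.**

1. Compute all $a_i$ and $b_i$. Let $\mathcal A:=[L,U]$.
2. Use Lemma 2.6 to find a set $S$ that covers many members of $\mathcal A$. Remove those members from $\mathcal A$.
3. If $\mathcal A\neq\emptyset$, go to Step 2. Otherwise return the best set queried.

**Theorem 2.2.** *Suppose that $f$ is submodular and that $[L,U]$ has $\ell$ free elements and width at most $M$, where $M>0$. For any integer $1\le k\le\ell/2$, Algorithm IS deterministically finds a set of value at least*

$$\max_{A\in[L,U]}f(A)-\tfrac12(k+3)M$$

*using $O\big(\ell^6\,2^\ell(8k/\ell)^k\big)$ queries.*

Before the proof, we justify the removal of covered sets. The next inequality is the average of two classical modular upper bounds (see [13, 10]).

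**Lemma 2.3.** *For all $A,S\in[L,U]$, we have $f(A)\le f(S)+c(A,S)$.*

*Proof.* Pass from $S$ to $A$ through $S\cup A$. Submodularity bounds the effect of the additions, and (1) bounds the effect of the deletions. Thus

$$f(A)\le f(S)+\sum_{i\in A\setminus S}w_i(S)+\sum_{i\in S\setminus A}b_i.$$

Passing through $S\cap A$ gives, in the same way,

$$f(A)\le f(S)-\sum_{i\in S\setminus A}w_i(S)+\sum_{i\in A\setminus S}a_i.$$

The lemma is the average of these inequalities. □

### 2.1 Querying between two candidates

Let $\mathcal A$ be a nonempty family. We denote by $\mathcal T_r$ the collection of triples $(A,A',S)$ with $A,A'\in\mathcal A$, $S\in[L,U]$ and

$$\big(|A\triangle S|,\ |A'\triangle S|\big)\in\{(r,r),\ (r+1,r-1)\}.$$

We allow $A=A'$, and we call $S$ the *center* of the triple. An element of $A\triangle S$ is *common* if it also lies in $A'\triangle S$, and *private* otherwise. Let $\mathrm{com}$ and $\mathrm{priv}$ be the numbers of common and private elements. The triples that share the same pair $(A',S)$ form a *group*.

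The marginal terms of the private elements will cancel. We therefore need a radius at which the common elements are few and the groups are large. Counting pairs of sets around a center is familiar from the Elias bound for codes [11], and discarding their common part is in the spirit of the sunflower lemma [5].

**Lemma 2.4.** *For every nonempty $\mathcal A$ there is an $r\in\{0,\dots,k\}$, depending only on $\mathcal A$, $\ell$ and $k$, with the following properties.*

*(a) A uniformly random triple in $\mathcal T_r$ satisfies $\mathbf E[\mathrm{priv}+4\,\mathrm{com}]\le k+2$.*

*(b) The average size of a nonempty group is at least*

$$N:=2^{-\ell-1}\Big(\frac{\ell}{8k}\Big)^k|\mathcal A|.$$

*(c) For every $S$ and every free $i$, the element $i$ is private in as many triples with center $S$ as triples with center $S^i$.*

*Proof.* Put $Z_s=|\mathcal T_s|$. Then $Z_{-1}=0$, and $Z_s>0$ for $0\le s\le k$. Let $r$ be the largest number in $\{0,\dots,k\}$ such that

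$$3\ell Z_{r-1}\le(k+1-r)Z_r. \tag{3}$$

Such a number exists because (3) holds for $r=0$.

If $i$ is common in $(A,A',S)\in\mathcal T_r$, then $(A,A',S^i)\in\mathcal T_{r-1}$. Each triple of $\mathcal T_{r-1}$ arises in this way at most $\ell$ times. Hence

$$3\,\mathbf E[\mathrm{com}]\le 3\ell Z_{r-1}/Z_r\le k+1-r.$$

Adding $\mathrm{priv}+\mathrm{com}\le r+1$ proves (a).

There are $|\mathcal A|\binom\ell k$ pairs $(A,S)$ with $A\in\mathcal A$ and $|A\triangle S|=k$. Applying Cauchy–Schwarz over the $2^\ell$ centers gives $Z_k\ge2^{-\ell}|\mathcal A|^2\binom\ell k^2$. Since (3) fails at each of $r+1,\dots,k$,

$$Z_r\ge\frac{(k-r)!}{(3\ell)^{k-r}}\,Z_k.$$

The number of groups is at most $|\mathcal A|\big(\binom\ell r+\binom\ell{r-1}\big)\le2|\mathcal A|\ell^r/r!$. Their average size is therefore at least

$$\frac{|\mathcal A|}{2^{\ell+1}}\binom\ell k^2\frac{r!\,(k-r)!}{3^{k-r}\,\ell^k}\ \ge\ \frac{|\mathcal A|}{2^{\ell+1}}\binom\ell k^2\frac{k!}{(4\ell)^k},$$

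where we used $\binom kr3^{k-r}\le4^k$. The estimates $\binom\ell k\ge(\ell/k)^k$ and $\binom\ell k k!\ge(\ell/2)^k$ now prove (b).

For (c), suppose that $i$ is private in $(A,A',S)$, and consider the triple $(A',A,S^i)$. Switching $i$ moves the center one step toward $A$ and one step away from $A'$. Together with the exchange of $A$ and $A'$, this interchanges the two permitted pairs of distances. So the new triple lies in $\mathcal T_r$, and $i$ is private in it. This map is its own inverse. □

We have $c_i(S)+c_i(S^i)=\frac12(a_i+b_i)\le M$. By (c), a private element therefore costs at most $M/2$ on average, whatever the function $f$ is. By (2), a common element costs at most $2M$. Part (a) then shows that a random triple has $\mathbf E[c(A,S)]\le\frac12(k+2)M$.

### 2.2 Finding a center deterministically

To locate a center that is almost as good as a random one, we follow a short walk. The walk is guided by conditional expectations. For a transition matrix $P$ and a function $g$, we write $Pg(S)$ for the expected value of $g$ one step after $S$.

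**Lemma 2.5.** *Let $P$ be a known finite Markov chain with a stationary distribution $\pi$, and let $h$ be a known function on its states. Let $g$ be a function with $\max g-\min g\le D$. For every $T\ge1$, we can deterministically construct states $S_0,\dots,S_{T-1}$, one of which satisfies*

$$Pg(S)-g(S)+h(S)\le\mathbf E_\pi[h]+D/T.$$

*The construction evaluates $g$ only at these states and their possible successors.*

*Proof.* Define $h_T=0$, and $h_t=h+Ph_{t+1}$ for $t<T$. By stationarity, $\mathbf E_\pi[h_0]=T\,\mathbf E_\pi[h]$. Choose $S_0$ with $h_0(S_0)\le T\,\mathbf E_\pi[h]$.

Let $S_{t+1}$ maximize $g-h_{t+1}$ among the possible successors of $S_t$. A maximum is at least an average, so

$$(g-h_{t+1})(S_{t+1})\ge Pg(S_t)+h(S_t)-h_t(S_t).$$

Equivalently,

$$(Pg-g+h)(S_t)\le(g-h_{t+1})(S_{t+1})-(g-h_t)(S_t).$$

Summed over $t<T$, the right side equals $g(S_T)-g(S_0)+h_0(S_0)$. This is at most $D+T\,\mathbf E_\pi[h]$. □

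**Lemma 2.6.** *For every nonempty $\mathcal A\subseteq[L,U]$, we can deterministically find, with $O(\ell^3)$ queries, a set that covers at least $\rho|\mathcal A|$ members of $\mathcal A$, where*

$$\rho=\frac{2^{-\ell}\big(\ell/(8k)\big)^k}{16(2k+3)(6k+10)}.$$

*Proof.* Take $r$ and $N$ from Lemma 2.4, and let $(A,A',S)$ be uniform in $\mathcal T_r$. Call a group *small* if its size is less than $N/(8(2k+3))$, and let $I$ be the indicator that our triple lies in a small group. By Lemma 2.4(b), $\mathbf E[I]\le1/(8(2k+3))$. Define

$$Y=c(A,S)+(2k+3)M\,I.$$

We look for a center at which the conditional expectation of $Y$ is small.

Let $\pi$ be the distribution of the center. Define a chain on its support which moves from $S$ to $S^i$ with probability $\frac1\ell\Pr[i\text{ is private}\mid S]$, and otherwise stays at $S$. By Lemma 2.4(c), this chain is reversible with respect to $\pi$. Put

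$$h(S)=\mathbf E\Big[\tfrac M2\,\mathrm{priv}+2M\,\mathrm{com}+(2k+3)M\,I\ \Big|\ S\Big],$$

$$g(S)=\frac\ell2\Big(f(S)+\sum_{i\in S\setminus L}\frac{a_i-b_i}2\Big).$$

Neither the chain nor $h$ requires any queries. By Lemma 2.4(a),

$$\mathbf E_\pi[h]\le\tfrac12(k+2)M+\tfrac18M.$$

Checking the cases $i\in S$ and $i\notin S$, we find

$$c_i(S)=\frac{a_i+b_i}4+\frac{g(S^i)-g(S)}\ell.$$

Use this identity for the private elements, and (2) for the common ones. The result is

$$\mathbf E[Y\mid S]\le Pg(S)-g(S)+h(S).$$

Switching one element changes $g$ by at most $\frac32\ell M$, so we may take $D=\frac32\ell^2M$. Lemma 2.5 with $T=12\ell^2$ uses $O(\ell^3)$ queries and visits a center $S$ with

$$\mathbf E[Y\mid S]\le\tfrac12(k+2)M+\tfrac14M.$$

Fix this center. By (2) and $|A\triangle S|\le k+1$, we always have $c(A,S)\ge-(k+1)M$. Hence $Y+(k+1)M$ is nonnegative, and its conditional expectation is at most $\frac14(6k+9)M$. Markov's inequality gives

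$$\Pr\big[Y\le\tfrac12(k+3)M\ \big|\ S\big]\ge\frac1{6k+10}.$$

On this event $S$ covers $A$. Moreover $I=0$, because $I=1$ forces $Y\ge(k+2)M$. So there is a group with center $S$ which is not small, and in which at least a $1/(6k+10)$ fraction of the sets $A$ are covered. The triples of a group have distinct first entries. Thus $S$ covers at least

$$\frac N{8(2k+3)(6k+10)}=\rho|\mathcal A|$$

members of $\mathcal A$. We return the visited center that covers the most members. □

*Proof of Theorem 2.2.* Each execution of Step 2 multiplies $|\mathcal A|$ by at most $1-\rho$. The family is therefore empty after $\lceil\ell/\rho\rceil$ executions, which gives the bound on the number of queries. At that point every set in the interval is covered by a queried set, and Lemma 2.3 gives the bound on the value. □

## 3 The branching algorithm

To apply Theorem 2.2 with $k\approx\epsilon n$, we need intervals of width about $2\,OPT/n$ that still have many free elements. We obtain them by repeatedly branching on the element that determines the width. The analysis uses the quantity $f(L)+f(U)$, as does the analysis of double greedy [2].

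Assume for now that $\epsilon\le e^{-9}$ and $\epsilon n\ge8$. Let $\lambda=\ln(1/\epsilon)$ and $\ell_0=\lfloor n/\lambda\rfloor$. For $\ell_0<\ell\le n$, define

$$z_\ell=1+\frac{4-\ln(n/\ell)}\lambda,\qquad k_\ell=\Big\lfloor\frac{\epsilon n}{z_\ell}\Big\rfloor-3.$$

Since $\lambda\ge9$ and $(4-\ln\lambda)/\lambda\ge-e^{-5}$, we have $0.9\le z_\ell\le2$ and $k_\ell\ge1$.

**The Branch and Search Algorithm: BS.**

1. Build a binary tree of intervals with root $[\emptyset,X]$. Its leaves are the nodes with $\ell_0$ free elements. At any other node $[L,U]$, compute all $a_i,b_i$ and choose a free element $i$ that maximizes $a_i+b_i$. The children are $[L+i,U]$ and $[L,U-i]$, and the edges leading to them have weights $a_i$ and $b_i$, respectively.
2. Let $V$ be the largest value queried so far, and let $u=2V/n$. If $V=0$, return $\emptyset$.
3. Call an internal node with $\ell$ free elements *narrow* if its width is at most $z_\ell u$. On each narrow node without a narrow proper ancestor, run Algorithm IS with $M=z_\ell u$ and $k=k_\ell$.
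4. Call a leaf *exceptional* if its path from the root contains no narrow node and has total weight at most $2V$. Query every set in every exceptional leaf.
5. Return the best set queried.

If $\epsilon>e^{-9}$ or $\epsilon n<8$, Algorithm BS simply queries all sets. We have not tried to optimize the constants.

**Theorem 3.1.** *For every $0<\epsilon<\frac12$ and every nonnegative submodular function on $n$ elements, Algorithm BS deterministically returns a set of value at least $(1-\epsilon)OPT$. The number of value queries is*

$$O\big(n^{14}\,2^n\,(e^9\epsilon)^{\epsilon n}\big).$$

We first show that Step 4 is inexpensive. We use the Azuma–Hoeffding inequality in the following form. Suppose that at most $n$ random variables take values in $[0,4]$, and that the mean of each, conditioned on its predecessors, is at least a specified constant. Then their sum falls at least $t$ below the sum of these constants with probability at most $e^{-t^2/(8n)}$.

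**Lemma 3.2.** *Suppose that $\epsilon\le e^{-9}$, $\epsilon n\ge8$ and $V>0$. Then the exceptional leaves contain at most $2^n\epsilon^{\epsilon n}$ sets in total.*

*Proof.* Descend from the root, choosing a child uniformly at each step. For $\ell=n,n-1,\dots,\ell_0+1$, define a variable $W_\ell$ at the node with $\ell$ free elements. If this node or one of its ancestors is narrow, let $W_\ell=z_\ell$. Otherwise let $W_\ell=\min\{w/u,\,2z_\ell\}$, where $w$ is the weight of the edge taken next.

In the second case the branching element satisfies $a_i+b_i>2z_\ell u$. The conditional mean of $W_\ell$ is then

$$\frac{\min\{a_i,2z_\ell u\}+\min\{b_i,2z_\ell u\}}{2u}\ \ge\ \frac{\min\{a_i+b_i,\,2z_\ell u\}}{2u}=z_\ell.$$

So in both cases $W_\ell\in[0,4]$, and its conditional mean is at least $z_\ell$. Since $\sum_{\ell=1}^n\ln(n/\ell)=\ln(n^n/n!)\le n$,

$$\sum_{\ell>\ell_0}z_\ell\ \ge\ n\Big(1-\frac1\lambda\Big)\Big(1+\frac4\lambda\Big)-\frac n\lambda\ \ge\ n+\frac n\lambda.$$

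If the descent ends at an exceptional leaf, then $\sum_\ell W_\ell\le2V/u=n$. This has probability at most $e^{-n/(8\lambda^2)}$. For $\lambda\ge9$ we have $8\lambda^3e^{-\lambda}\le1$, so the probability is at most $e^{-\epsilon\lambda n}=\epsilon^{\epsilon n}$. The lemma follows because the leaves partition $2^X$ into intervals of equal size. □

*Proof of Theorem 3.1.* If $\epsilon>e^{-9}$, then $(e^9\epsilon)^{\epsilon n}\ge1$. If $x=\epsilon n<8$, then $\epsilon^{\epsilon n}=x^xn^{-x}\ge\frac12n^{-8}$. In both cases exhaustive search meets the stated bound. We may therefore assume that $\epsilon\le e^{-9}$ and $\epsilon n\ge8$.

The empty set and all singletons are queried at the root. If $V=0$, then submodularity and nonnegativity imply that $f$ vanishes identically. So we may also assume $V>0$.

We check the parameters of Algorithm IS. From $k_\ell\le\epsilon n/z_\ell$ and the definition of $z_\ell$,

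$$\ln\frac\ell{8k_\ell}\ \ge\ \lambda-\ln\frac n\ell-\ln\frac8{z_\ell}\ =\ \lambda z_\ell-4-\ln\frac8{z_\ell}\ \ge\ \lambda z_\ell-6.2\ >\ 0. \tag{4}$$

In particular $k_\ell\le\ell/2$, so Theorem 2.2 applies.

Let $C$ be an optimal set, and follow the path of intervals that contain $C$. If this path has a narrow node, then Algorithm IS is run on the first such node. It finds a set of value at least

$$f(C)-\tfrac12(k_\ell+3)z_\ell u\ \ge\ OPT-\epsilon V\ \ge\ (1-\epsilon)OPT.$$

Suppose instead that the path has no narrow node. Consider a node $[L,U]$ on it, with branching element $i$. By submodularity and the optimality of $C$,

$$f(L+i)-f(L)\ge f(C)-f(C-i)\ge0\qquad\text{if } i\in C,$$

$$f(U-i)-f(U)\ge f(C)-f(C+i)\ge0\qquad\text{if } i\notin C.$$

The weight of each edge on the path is thus exactly the increase in $f(L)+f(U)$ along that edge. This quantity is nonnegative at the root. It is at most $2V$ at the leaf, since both endpoints of the leaf were queried in Step 1. Hence the leaf is exceptional, and $C$ itself is queried in Step 4.

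It remains to count the queries. Step 1 makes $O(n\,2^{n-\ell_0})$ queries. This is $O(n\,2^n\epsilon^{\epsilon n})$, because $\epsilon\lambda^2\le\ln2$. Step 4 is bounded by Lemma 3.2. For Step 3, inequality (4) gives

$$k_\ell\ln\frac\ell{8k_\ell}\ \ge\ \Big(\frac{\epsilon n}{z_\ell}-4\Big)(\lambda z_\ell-6.2)\ \ge\ \epsilon n(\lambda-7)-8\lambda.$$

As $e^\lambda=1/\epsilon\le n$, it follows that $(8k_\ell/\ell)^{k_\ell}\le n^8(e^7\epsilon)^{\epsilon n}$. The intervals searched in Step 3 are disjoint, so their sizes $2^\ell$ add up to at most $2^n$. By Theorem 2.2, this step makes $O\big(n^{14}2^n(e^7\epsilon)^{\epsilon n}\big)$ queries. □

## 4 A value query lower bound

Finally, we show that the exponent $\epsilon n$ in Theorem 3.1 is the right one. The construction works for every ratio above $\frac12$.

**Theorem 4.1.** *Let $n\ge2$ and $0<\epsilon<\frac12$. For every (adaptive, possibly randomized) algorithm that makes at most $q$ value queries, there is a nonnegative symmetric submodular function on $n$ elements on which the algorithm returns a set of value at least $(1-\epsilon)OPT$ with probability at most*

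$$4(n+1)(q+1)\,2^{-(1-H(\epsilon))n}.$$

Since $2^{-H(\epsilon)n}\ge(\epsilon/e)^{\epsilon n}$, this is the lower bound of Figure 1. For the ratio $\frac12+\delta$, Pinsker's inequality shows that success probability $\frac12$ requires $q+1\ge e^{2\delta^2n}/(8(n+1))$. As $\delta\to0$, the same leading constant can be obtained from the function of [7] with a sharp tail estimate. The new function is needed for ratios bounded away from $\frac12$.

*Proof.* First suppose that $n=2m$ is even. Let $R=\lfloor\epsilon n\rfloor+1$, so that $\epsilon n<R\le m$. For $t\ge0$, put

$$\varphi(t)=\frac{\big(\max\{0,R-t\}\big)^2}{2R}.$$

Let $X=C\cup D$ be a partition with $|C|=|D|=m$. For a set $S$, write

$$x=|S\cap C|,\qquad y=|S\cap D|,\qquad s=|x+y-m|,\qquad d=m-|x-y|.$$

Thus $s$ depends only on $|S|$, while $d$ is the Hamming distance from $S$ to the nearer of $C$ and $D$. Define

$$f_0(S)=m-s-\varphi(s),\qquad f_C(S)=f_0(S)+\varphi(d).$$

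Both functions are symmetric. The expression $s+\varphi(s)$ equals $s$ for $s\ge R$, and equals $(R^2+s^2)/(2R)$ for $s\le R$. It therefore lies between $R/2$ and $m$. This gives the following properties:

- $0\le f_0(S)\le m-R/2<(1-\epsilon)m$ for every $S$.
- $f_C$ is nonnegative, and $f_C(C)=m$.
- $f_C(S)=f_0(S)$ unless $S$ is within distance $\epsilon n$ of $C$ or of $D$.

To verify submodularity, regard $f_C$ as a function of the real variables $(x,y)\in[0,m]^2$. It is continuously differentiable, because $\varphi'(0)=-1$ and $\varphi'(R)=\varphi'(m)=0$. Outside finitely many lines of slope $\pm1$, its Hessian is

$$-\frac{\mathbf 1[s<R]}R\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{\mathbf 1[d<R]}R\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

We have $s\le d$ throughout the square. So the first term is present whenever the second is, and every entry of the Hessian is nonpositive. A horizontal or vertical line meets the excluded lines in finitely many points. It follows that both partial derivatives are nonincreasing in both variables. The marginal value of an element is the integral of one of these derivatives over a unit segment, so it cannot increase as $S$ grows. Hence $f_C$ is submodular.

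Now fix the random bits of the algorithm and run it on $f_0$. Its queries and its output form at most $q+1$ sets, none of which depends on $C$. Choose $C$ uniformly among the $\binom nm\ge2^n/(n+1)$ sets of size $m$. A Hamming ball of radius $\epsilon n$ contains at most $2^{H(\epsilon)n}$ sets. Therefore the probability that one of the $q+1$ sets is within distance $\epsilon n$ of $C$ or $D$ is at most

$$2(n+1)(q+1)\,2^{-(1-H(\epsilon))n}.$$

Outside this event, the algorithm behaves on $f_C$ exactly as it does on $f_0$, and its output has value less than $(1-\epsilon)m\le(1-\epsilon)OPT$. Averaging over the random bits, we obtain a single $C$ for which the success probability obeys the same bound.

For odd $n$, use the construction on $n-1$ elements and add one element that has no effect on the value. This increases the bound by at most a factor of 2. □
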